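\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Sob}{\mathcal S}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\title{Proxy-Based Functional Estimation beyond Finite Latent Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct observed-data influence functions for functionals of the full-data law when a latent vector is measured by three conditionally independent proxies. The construction of Guo, Ghassami, Shpitser and Ogburn requires finite latent support, three complete proxies, and a target that involves at most one proxy. We give an explicit formula, based on divided differences, that removes all three restrictions and keeps multiple robustness and the product-rate conditions for $\sqrt n$-consistency. For continuous latent variables we also determine when an influence function exists. In particular, if $H$ has dimension $d$, some proxy is unbiased, and the two most informative proxies smooth by $\beta_1$ and $\beta_2$ derivatives, then $\E[g(H)]$ has an influence function exactly when $g$ has $\beta_1+\beta_2+1-d/2$ square-integrable derivatives. For smoother $g$ we give an estimator that is $\sqrt n$-consistent and asymptotically normal without assuming any rate for the nuisance functions.
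\end{abstract}

\section{Introduction}

Many variables of scientific interest are recorded only through noisy indicators, called proxies. Three proxies that are independent given a latent variable can be used to recover the joint law of the latent and observed variables, known as the full-data law. This approach starts from \citet{kruskal} and was developed by \citet{hu} and \citet{allman}, among others.

Estimation by influence functions is more recent. \citet{zhou} treat a binary latent treatment, \citet{guoB} a latent outcome with finite support, and \citet{egami} categorical labels with three or more proxies. The most general result of this kind is due to \citet[Theorems 5--10]{guoA}, who use proxy-based weights to turn a full-data influence function into an observed-data one. Their construction has three restrictions. The latent variables must have finite support. All three proxies must be complete, although their identification result asks only that the third one distinguish the latent values. Finally, the target may involve at most one of the three proxies. The continuous case is left open in both \citet{guoA} and \citet{guoB}.

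Other work allows continuous latent variables without giving such a construction. \citet{hu} study sieve likelihood estimators of a finite-dimensional parameter under high-level regularity conditions. \citet{arganaraz} characterize orthogonal moments through adjoint score equations, which they solve for moments of the latent factor in a model with additive independent errors.

We remove all three restrictions with one formula (Theorem~\ref{thm:main}). For finite support it covers arbitrary targets with two complete proxies (Corollary~\ref{cor:finite}). For continuous support, the equations imposed by \citet{guoA,guoB} turn out to have no solution when the proxy laws vary smoothly, even for the latent mean. Theorem~\ref{thm:smooth} finds the exact obstruction, and we show how to remove it. Theorem~\ref{thm:sharp} shows that, for averages of the latent variable, the formula works down to the smoothness at which influence functions cease to exist. Theorem~\ref{thm:bias} gives the bias exactly, and Theorem~\ref{thm:estimator} gives an estimator that requires no assumed nuisance rates.

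Several ingredients have precedents. Our weights are bridge functions in the sense of \citet{miao}, and the recursion that identifies them resembles the moment recursion of \citet{hausman}. Divided differences are suggested by the spectral argument of \citet{hu}, because they describe the derivative of a function of an operator \citep{daleckii}. In one dimension their Sobolev norms belong to the theory of paracommutators \citep{janson}. In higher dimensions we use the random-path construction of flows \citep{lyons}. Bounding a bias by the product of a weak-norm error and a strong-norm error follows \citet{bennett}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:id} introduces the weights. Section~\ref{sec:if} contains the main results, and Section~\ref{sec:est} treats estimation of the weights. Proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

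The latent vector $H$ takes values in $\mathcal H\subseteq\R^d$. We observe $O=(W,X)$, where $W=(W_1,W_2,W_3)$.

\begin{assumption}\label{as:ci}
$W_1,W_2,W_3$ are mutually independent conditional on $(H,X)$.
\end{assumption}

In the notation of \citet{guoA}, $H$ collects all latent variables, $W_l$ collects their $l$th proxies, and $X$ is $\vec O_{-W}$. Their Assumptions 2 and 3 imply Assumption~\ref{as:ci}. We do not require the components of $H$ to be conditionally independent.

We work conditionally on $X=x$ and suppress $x$, on which all objects may depend measurably. We fix conditional laws $P_l^h$ of $W_l$ given $H=h$, and write $\E_h$ for expectation under $P^h=P_1^h\otimes P_2^h\otimes P_3^h$. The letters $u,v$ also denote latent values.

\subsection{Influence Functions}

It is convenient to leave influence functions uncentered.

\begin{definition}[Influence function]
A square-integrable $\phi(W,H)$ is a full-data influence function for $\psi$ if $\E\phi=\psi$ and $\frac{d}{d\epsilon}\psi(p_\epsilon)|_{\epsilon=0}=\E[\phi s]$ for every regular submodel $\{p_\epsilon\}$ of the full-data model with score $s$. If it is a function of $O$ alone, it is an observed-data influence function.
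\end{definition}

Thus, as in \citet{guoA}, observed-data submodels are those induced by full-data submodels, and their scores are $\E[s\mid O]$. If the model contains a restriction $\E[\rho\mid H,X]=0$, submodels must as usual keep $\E|\rho|^2$ locally bounded, so that $\E[\rho s\mid H,X]=0$.

The factorization in Assumption~\ref{as:ci} gives $s=\sum_l\E[s\mid W_l,H,X]-2\E[s\mid H,X]$ for every score. Hence, given $\phi$, a square-integrable $\varphi(O)$ is an observed-data influence function as soon as
\begin{equation}\label{eq:match}
\E[\varphi\mid W_l,H,X]=\E[\phi\mid W_l,H,X],\qquad l=1,2,3.
\end{equation}
This reduction is due to \citet{zhou} and \citet{guoA}. For the same reason we may, and do, replace $\phi$ by its additive projection:
\[
\phi(W,h)=\phi_0(h)+\sum_{l=1}^3\phi_l(W_l,h),\qquad \E_h\phi_l(W_l,h)=0 .
\]
We put $G_l(h,u)=\E_h\phi_l(W_l,u)$, so that $G_l(h,h)=0$.

\subsection{Function Spaces}

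Let $Q=[0,1]^d$, viewed inside the torus $(\R/2\pi\mathbb Z)^d$, and let $\jp k=(1+|k|^2)^{1/2}$. The Sobolev space $\Sob^\beta$ consists of the restrictions to $Q$ of functions $\sum_kc_ke^{ik\cdot h}$ with $\sum_k|c_k|^2\jp k^{2\beta}<\infty$. Tensor products are Hilbert tensor products, so $\Sob^{\beta_1}\otimes\Sob^{\beta_2}$ has Fourier weights $\jp{k_1}^{2\beta_1}\jp{k_2}^{2\beta_2}$. This space contains $C^r(Q^2)$ for integers $r\ge\beta_1+\beta_2$, and is stable under multiplication by smooth functions. Members of a tensor product are continuous if all exponents exceed $d/2$, and $C^1$ if all exceed $1+d/2$. We abbreviate reproducing kernel Hilbert space to RKHS. All kernels are measurable.

\section{Identification}\label{sec:id}

\citet{guoA} use weights that are unbiased for the indicators of the latent values. We replace the indicators by a space of functions.

\begin{assumption}\label{as:weights}
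For $l=1,2$ there are a separable RKHS $\F_l$ on $\mathcal H$ containing the constants, and a linear map $R_l$ from $\F_l$ to functions of $W_l$ with $R_l1=1$. For almost every $h$, the map $R_l$ is bounded into $L^2(P_l^h)$ and
\[
\E_h[R_lf]=f(h)\qquad\text{for all }f\in\F_l .
\]
\end{assumption}

We call $R_1,R_2$ the weights. They need not be unique. Suppose that the $P_l^h$ have uniformly bounded densities with respect to a probability measure $\nu$, and that every $f\in\F_l$ equals $h\mapsto\E_hq(W_l)$ for some $q\in L^2(\nu)$. Then weights exist: the minimum-norm $q$ is linear in $f$ and bounded by the closed graph theorem, and we may redefine the map on the constants.

\begin{example}\label{ex:weights}
Let $\mathcal H=\R$ and $W_l=H+\sigma_l\xi_l$, with $\xi_l$ standard Laplace and independent of $H$. Integration by parts shows that $R_lf=(f-\sigma_l^2f'')(W_l)$ satisfies Assumption~\ref{as:weights}, with $\|f\|^2=\sum_{j\le2}\int|f^{(j)}(h)|^2\jp h^{-4}dh$.
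\end{example}

When an unbiased measurement fixes the latent labels, the weights solve linear equations in the observed data. Below, $u_if$ is the function $u\mapsto u_if(u)$.

\begin{lemma}\label{lem:id}
Suppose Assumptions~\ref{as:ci}--\ref{as:weights} hold, $\mathcal H$ is bounded, and $\F_1,\F_2$ contain the polynomials. Suppose a known function $Z$ of $W_3$ has $\E_hZ=h$, and that $\E_h|Z|^2$ and the norms of $R_1,R_2$ are bounded in $h$. Let $R$ be a linear map from polynomials to functions of $W_1$ that are square-integrable given $X$, with $R1=1$. Then $\E[Rf\mid H,X]=f(H)$ for all polynomials $f$ if and only if
\begin{equation}\label{eq:recursion}
\E[R(u_if)-Z_iRf\mid W_2,X]=0\qquad\text{for all polynomials $f$ and all }i\le d.
\end{equation}
The same holds with $W_1$ and $W_2$ exchanged. The full-data law is identified among laws that satisfy these hypotheses.
\end{lemma}

The proof is in Appendix~\ref{app:id}.

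\section{Influence Functions}\label{sec:if}

\subsection{General Construction}

We ask the third proxy only for a statistic whose conditional mean separates latent values. Let $Z$ be an $\R^q$-valued function of $W_3$ with $\E_h|Z|^2<\infty$, and put $m(h)=\E_hZ$. The function $m$ may be unknown. Define
\[
N_1(u,v)=\phi_0(v)-\phi_0(u)-G_2(v,u)-G_3(v,u),\qquad N_2(u,v)=G_1(u,v).
\]
Both vanish when $u=v$, so we can try to divide them by $m(v)-m(u)$.

\begin{assumption}\label{as:target}
(i) The functions $\phi_0$, $\phi_2(w,\cdot)$ and $\phi_3(w,\cdot)$ lie in $\F_1$, and $\phi_1(w,\cdot)$ lies in $\F_2$. Moreover $\E_h\|\phi_l(W_l,\cdot)\|^2<\infty$ for each $l$ and $h$.

(ii) There are $D_1,D_2\in(\F_1\otimes\F_2)^q$ such that $D_1(u,v)\cdot m(u)$ and $D_2(u,v)\cdot m(v)$ lie in $\F_1\otimes\F_2$, and
\begin{equation}\label{eq:divide}
D_k(u,v)\cdot\{m(v)-m(u)\}=N_k(u,v),\qquad k=1,2.
\end{equation}
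\end{assumption}

Sections~\ref{sub:finite} and~\ref{sub:cont} construct $D_1$ and $D_2$. Put
\[
K_z(u,v)=D_1(u,v)\cdot\{z-m(u)\}+D_2(u,v)\cdot\{z-m(v)\},\qquad a(h)=D_1(h,h)+D_2(h,h),
\]
and define the observed-data function
\begin{equation}\label{eq:if}
\varphi=R_1\big[\phi_0+\phi_2(W_2,\cdot)+\phi_3(W_3,\cdot)\big]+R_2\big[\phi_1(W_1,\cdot)\big]+(R_1\otimes R_2)K_Z .
\end{equation}
Here $R_1$ and $R_2$ act on the latent arguments, and their outputs are evaluated at $W_1$ and $W_2$.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:ci}--\ref{as:target}, $\varphi$ satisfies Equation~\ref{eq:match} for $l=1,2$, and
\[
\E[\varphi\mid W_3,H,X]=\E[\phi\mid W_3,H,X]+a(H)\cdot\{Z-m(H)\}.
\]
Suppose $\E\varphi^2<\infty$. Then $\varphi$ is an observed-data influence function for $\psi$ if either (i) $a(H)=0$ almost surely, or (ii) the model specifies that $\E[Z\mid H,X]$ equals the known function $m$.
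\end{thm}

The proof is in Appendix~\ref{app:main}. Square integrability is automatic when the norms and moments above are bounded in $(h,x)$.

\begin{example}[Latent outcome]\label{ex:outcome}
Let $H$ be a real outcome with $\E[Z\mid H,X]=H$. For $\psi=\E[g(H)]$, Equation~\ref{eq:if} becomes
\[
\Omega=(R_1\otimes R_2)\Big[g(u)+\frac{g(v)-g(u)}{v-u}\,(Z-u)\Big].
\]
The bracket is the secant line of $g$ through $u$ and $v$, evaluated at $Z$. In Example~\ref{ex:weights}, we apply $(1-\sigma_1^2\partial_u^2)(1-\sigma_2^2\partial_v^2)$ to it and set $(u,v)=(W_1,W_2)$. Theorem~\ref{thm:main} then applies if $g$ and its first five derivatives are bounded and continuous and $\E Z^2<\infty$. Now let $X=(A,C)$ consist of a binary treatment and confounders, with $p(A=1\mid C)$ bounded away from zero, and let $\mu(C)=\E[g(H)\mid A=1,C]$. For the counterfactual mean $\E[\mu(C)]$, the theorem gives
\[
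\varphi=\frac{A}{p(A=1\mid C)}\{\Omega-\mu(C)\}+\mu(C).
\]
\end{example}

\subsection{Finite Support}\label{sub:finite}

\begin{corollary}\label{cor:finite}
Let $\mathcal H$ be finite and let Assumption~\ref{as:ci} hold. Suppose that $\{P_1^h\}_h$ and $\{P_2^h\}_h$ are each linearly independent, and that the laws $P_3^h$ are distinct. Let $\phi$ be any full-data influence function with $\E_h\phi_l(W_l,u)^2<\infty$ for all $l,h,u$. Then Assumptions~\ref{as:weights}--\ref{as:target} hold with $a=0$. Hence $\varphi$ is an observed-data influence function whenever it is square-integrable.
\end{corollary}

The proof is in Appendix~\ref{app:main}. The conditions on the proxies follow from the identifying assumptions of \citet{guoA}, without the third completeness condition added in their Propositions 9 and 11. For example, a binary $W_3$ with distinct success probabilities suffices for any number of latent classes. The target may involve all three proxies, so it need not belong to their Class 1 or Class 2.

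\subsection{Continuous Support}\label{sub:cont}

Our existence results use the first of the next two assumptions, and their converses use the second.

\begin{assumption}\label{as:upper}
$\mathcal H=Q$, and Assumption~\ref{as:weights} holds with $\F_l=\Sob^{\beta_l}$, where $\beta_l>d/2$. The norms of $R_1,R_2$ and $\E_h|Z|^2$ are bounded in $h$. The function $m$ is smooth, and $\kappa(m(h))=h$ for some smooth $\kappa:\R^q\to\R^d$.
\end{assumption}

\begin{assumption}\label{as:lower}
The support of $H$ contains $Q$. For $l=1,2,3$ there is a measure $\nu_l$ with respect to which $P_l^h$ has a density $p_l(\cdot\mid h)\ge1$ for all $h\in Q$. The operator $(T_lq)(h)=\E_hq(W_l)$ is bounded from $L^2(\nu_l)$ to $\Sob^{\gamma_l}$, where $\gamma_l>d/2$.
\end{assumption}

Informally, proxy $l$ smooths by at most $\beta_l$ and at least $\gamma_l$ derivatives. For an additive error with density $k$, take $d\nu_l=\inf_{h\in Q}k(w-h)\,dw$. Gaussian errors then satisfy Assumption~\ref{as:lower} for every $\gamma_l$. Laplace errors with $d=1$ have $\beta_l=\gamma_l=2$, because $(1-\sigma_l^2\partial^2)T_lq=q$ on $Q$.

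The obstruction to solving Equation~\ref{eq:match} is the average derivative of $\phi$ in its latent argument,
\[
\Gamma(h)=\nabla_u\,\E_h\phi(W,u)\big|_{u=h}.
\]

\begin{thm}\label{thm:smooth}
Let Assumption~\ref{as:ci} hold.

(a) Suppose Assumptions~\ref{as:target}(i) and~\ref{as:upper} hold, and $\phi_0,G_1,G_2,G_3$ are $C^{r+1}$ for an integer $r\ge\beta_1+\beta_2$. Then Assumption~\ref{as:target}(ii) holds with $a(h)=\kappa'(m(h))^\top\Gamma(h)$. In particular, if $\Gamma=0$, then Equation~\ref{eq:if} solves Equation~\ref{eq:match}.

(b) Suppose Assumption~\ref{as:lower} holds with all $\gamma_l>1+d/2$, and $\phi_0,G_1,G_2,G_3$ are $C^1$. If Equation~\ref{eq:match} has any square-integrable solution $\varphi(O)$, then $\Gamma=0$ on $Q$.
\end{thm}

The proof is in Appendix~\ref{app:smooth}. For $\phi=g(H)$ we have $\Gamma=\nabla g$. In the setting of part (b), the hypothesis of Lemma 2 in \citet{guoA} therefore fails for the latent mean, and so does Assumption 10 in \citet{guoB}.

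The remedy is to use the restriction that fixes the labels. Suppose it has the form $\E_h\rho(W_k,h)=0$ for some $k$, where $\rho$ is $\R^d$-valued and $J(h)=\partial_u\E_h\rho(W_k,u)|_{u=h}$ is invertible. Then
\[
\phi-\Gamma(H)^\top J(H)^{-1}\rho(W_k,H),
\]
if square-integrable, is another full-data influence function, and its average derivative is zero. Part (a) applies to it whenever it has the smoothness required there.

\begin{example}[Latent continuous treatment]
Let $d=1$, let $H$ be a treatment with $\E[W_1\mid H,X]=H$, and let $Z=W_3=Y$ be the outcome, with $m'\neq0$. For a known density $\pi$, consider the averaged dose response $\psi=\E\int m(h,X)\pi(h)\,dh$. With $r(h)=\pi(h)/p(h\mid X)$, the corrected full-data influence function is
\[
r(H)\{Y-m(H)-m'(H)(W_1-H)\}+\int m(h)\pi(h)\,dh .
\]
Under Assumption~\ref{as:upper}, Theorem~\ref{thm:smooth}(a) applies if $r$ is smooth and $\E_hW_1^2$ is bounded.
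\end{example}

We next determine exactly how much smoothness an average of the latent variable needs. Put
\[
s^*=\beta_1+\beta_2+1-d/2 .
\]

\begin{lemma}\label{lem:divide}
If $\beta_1,\beta_2>d/2$ and $g\in\Sob^{s^*}$, there is $D\in(\Sob^{\beta_1}\otimes\Sob^{\beta_2})^d$ with $D(u,v)\cdot(v-u)=g(v)-g(u)$.
\end{lemma}

\begin{thm}\label{thm:sharp}
Suppose there are no covariates. Consider the model given by Assumption~\ref{as:ci} and $\E[Z_*\mid H]=H$, where $Z_*$ is a known function of any one proxy and $\E_h|Z_*|^2$ is bounded on $Q$, with $\E|Z_*|^2<\infty$. Let $\psi=\E[g(H)]$ with $g$ bounded and continuous.

(a) If Assumption~\ref{as:upper} holds and $g\in\Sob^{s^*}$, then $\psi$ has an observed-data influence function of the form in Equation~\ref{eq:if}.

(b) Suppose Assumption~\ref{as:lower} holds with $\gamma_3\ge\max(\gamma_1,\gamma_2)$ and $\gamma_3>1+d/2$. If $\psi$ has any observed-data influence function, then $\chi g\in\Sob^{\gamma_1+\gamma_2+1-d/2}$ for every smooth $\chi$ with compact support in the interior of $Q$.

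In particular, suppose both assumptions hold, with $\gamma_1=\beta_1$, $\gamma_2=\beta_2$ and $\gamma_3$ as in (b), and that $g$ is smooth near the boundary of $Q$. Then an observed-data influence function exists if and only if $g\in\Sob^{s^*}$.
\end{thm}

Lemma~\ref{lem:divide} and part (a) are proved in Appendix~\ref{app:suff}, and part (b) in Appendix~\ref{app:nec}. Below the threshold there is no regular asymptotically linear estimator. If the true errors are all Laplace and $d=1$, the threshold is $9/2$. If the proxy laws were known, two derivatives would suffice, since $R_1g$ is unbiased.

Some condition on the labeling rule is also unavoidable. If the labels are fixed by a median, even the mean of a bounded $H$ has no influence function.

\begin{proposition}\label{prop:median}
Suppose there are no covariates, $d=1$, and Assumption~\ref{as:lower} holds with all $\gamma_l>3/2$ and with $\nu_3$ equivalent to Lebesgue measure on $\R$. Consider the model given by Assumption~\ref{as:ci} and $P(W_3\le H\mid H)=1/2$. For bounded continuous $g$, the target $\E[g(H)]$ has an observed-data influence function only if $g$ is constant on $Q$.
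\end{proposition}

The proof is in Appendix~\ref{app:nec}.

\subsection{Multiple Robustness}

Let $\hat\varphi$ be Equation~\ref{eq:if} computed from working versions $\hat R_l,\hat\phi_l,\hat G_l,\hat m,\hat D_k$, which may all be misspecified. Put $\hat\phi=\hat\phi_0+\sum_l\hat\phi_l$ and $\hat D=\hat D_1+\hat D_2$. We require only that these objects have the boundedness and membership properties of their true counterparts, that $\hat R_l1=1$, and that they satisfy Equation~\ref{eq:divide} among themselves. At each $h$, define the errors
\[
\mathcal E_lf=\E_h[\hat R_lf]-f(h),\qquad \Delta_l=\E_h\hat\phi_l(W_l,\cdot)-\hat G_l(h,\cdot),\qquad \delta=m(h)-\hat m(h),
\]
and group them by proxy:
\[
\varepsilon_1=\|\mathcal E_1\|+\|\Delta_1\|_{\F_2},\qquad
\varepsilon_2=\|\mathcal E_2\|+\|\Delta_2\|_{\F_1},\qquad
\varepsilon_3=|\delta|+\|\Delta_3\|_{\F_1}.
\]
If $\hat R_l$, $\hat G_l$ and $\hat m$ are computed from working laws for the proxies, then $\varepsilon_l=0$ whenever the working law of $W_l$ is correct.

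\begin{thm}\label{thm:bias}
Under Assumption~\ref{as:ci},
\begin{equation}\label{eq:bias}
\E_h[\hat\varphi-\hat\phi]=\hat a(h)\cdot\delta+\mathcal E_1\big[\Delta_2+\Delta_3+\hat D(\cdot,h)\cdot\delta\big]+\mathcal E_2\big[\Delta_1+\hat D(h,\cdot)\cdot\delta\big]+(\mathcal E_1\otimes\mathcal E_2)\hat K_{m(h)} .
\end{equation}
If $\hat a=0$ or $\hat m=m$, as in the two cases of Theorem~\ref{thm:main}, then
\[
|\E_h[\hat\varphi-\hat\phi]|\le B(h)\,(\varepsilon_1\varepsilon_2+\varepsilon_1\varepsilon_3+\varepsilon_2\varepsilon_3),
\]
where $B(h)=1+\|\hat D(\cdot,h)\|+\|\hat D(h,\cdot)\|+\|\hat K_{m(h)}\|$.
\end{thm}

\begin{corollary}\label{cor:clt}
Suppose the hypotheses of Theorem~\ref{thm:main} hold, and $\hat a=0$ or $\hat m=m$.

(a) If $\hat\varphi$ is integrable, $\E\hat\phi=\psi$, and any two of $\varepsilon_1,\varepsilon_2,\varepsilon_3$ vanish, then $\E\hat\varphi=\psi$.

(b) Let the working versions be fitted on an independent sample, on which expectations condition. Suppose that $\sup B=O_p(1)$, $\|\hat\varphi-\varphi\|_{L^2}=o_p(1)$, $\E\hat\phi-\psi=o_p(n^{-1/2})$, and $\|\varepsilon_k\|_{L^2}\|\varepsilon_l\|_{L^2}=o_p(n^{-1/2})$ for $k\ne l$. Then $\sqrt n(\mathbb P_n\hat\varphi-\psi)\overset{d}{\to}\mathcal N(0,\Var\varphi)$.
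\end{corollary}

Proofs are in Appendix~\ref{app:bias}. These are the conclusions of Theorems 6, 7, 9 and 10 of \citet{guoA}, now for general latent support and general targets.

\section{Estimating the Weights}\label{sec:est}

Corollary~\ref{cor:clt}, like the results it extends, assumes rates for the nuisance functions. For averages of the latent variable, Equation~\ref{eq:recursion} lets us dispense with them. Write $U_l=(W_l,X)$. For $l=1,2$, let $\K_l$ be a separable RKHS of functions of $U_l$ that has a bounded kernel $k_l$, contains the constants, and is dense in $L^2(P_{U_l})$.

\begin{assumption}\label{as:est}
$\mathcal H=Q$, and a known function $Z$ of $(W_3,X)$ has $\E[Z\mid H,X]=H$ and bounded $\E[|Z|^2\mid H,X]$. Assumption~\ref{as:weights} holds with $\F_l=\Sob^{\beta_l}$, $\beta_l>d/2$, and with Hilbert--Schmidt operators $R_l:\F_l\to\K_l$.
\end{assumption}

Let $(f_{lj})_j$ be an orthonormal basis of $\F_l$. For a Hilbert--Schmidt operator $R:\F_l\to\K_l$, define
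\[
L_lR=\Big(\E\big[\{R(u_if_{lj})-Z_iRf_{lj}\}(U_l)\;k_{3-l}(U_{3-l},\cdot)\big]\Big)_{i\le d,\ j\ge1}\in\ell^2(\K_{3-l}).
\]
Let $\hat L_l$ be its empirical version in a training sample of size $n$, and set
\[
\hat R_l=\arg\min_{R:\,R1=1}\ \|\hat L_lR\|^2+\lambda_l\|R\|_{\rm HS}^2,\qquad \lambda_1=n^{-1},\quad\lambda_2=n^{-1/2}.
\]
The small penalty gives $\hat R_1$ a residual of order $n^{-1/2}$. The large penalty makes $\hat R_2$ consistent.

\begin{thm}\label{thm:estimator}
Suppose Assumptions~\ref{as:ci} and~\ref{as:est} hold. Let $g\in\Sob^{s^*}$, with $D$ from Lemma~\ref{lem:divide}. Let $\alpha(X)$ be a known function such that multiplication by $\alpha$ is bounded on $\K_2$, for instance $\alpha=1$. Let $\psi=\E[\alpha(X)g(H)]$, and suppose $\Var\{\alpha(X)g(H)\}>0$. Let $\hat\psi$ and $\hat\sigma^2$ be the mean and variance of
\[
\hat\varphi=\alpha(X)\big\{\hat R_1g+(\hat R_1\otimes\hat R_2)[D(u,v)\cdot(Z-u)]\big\}
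\]
in a second, independent sample of size $n$. Then $\hat\sigma=O_p(1)$ and $\sqrt n(\hat\psi-\psi)/\hat\sigma\overset{d}{\to}\mathcal N(0,1)$.
\end{thm}

The proof is in Appendix~\ref{app:est}.

\begin{remark}
Suppose there are no covariates and $W_1,W_2$ have independent additive errors whose characteristic functions have modulus at least $c\jp t^{-b_l}$. Extension followed by Fourier division gives weights that are bounded from $\Sob^{b_l+r}$ into $\K_l$, taken to be the constants plus the Sobolev space of order $r>d/2$ on $\R^d$. The embedding $\Sob^{\beta_l}\subset\Sob^{b_l+r}$ is Hilbert--Schmidt if $\beta_l>b_l+r+d/2$. So any $\beta_l>b_l+d$ is allowed. The estimator uses neither the error laws nor their additivity. It does ask for just over $2d$ more derivatives of $g$ than the threshold of Theorem~\ref{thm:sharp}.
\end{remark}

\section{Conclusion}

Weights for two proxies and a divided difference against the third convert full-data influence functions into multiply robust observed-data ones, for finite and continuous latent variables alike. In the continuous case the labeling rule must enter the construction, and there is a sharp smoothness threshold for averages of the latent variable. We do not claim that Equation~\ref{eq:if} has the smallest possible variance. It also remains open whether $\sqrt n$-consistent estimation with estimated weights is possible at the threshold itself.

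\begin{thebibliography}{99}
\bibitem[Allman et al.(2009)]{allman} E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37:3099--3132, 2009.
\bibitem[Arga\~naraz and Escanciano(2025)]{arganaraz} F. Arga\~naraz and J. C. Escanciano. Debiased machine learning for unobserved heterogeneity: high-dimensional panels and measurement error models. arXiv:2507.13788, 2025.
\bibitem[Bennett et al.(2022)]{bennett} A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291, 2022.
\bibitem[Daleckii and Krein(1965)]{daleckii} Ju. L. Daleckii and S. G. Krein. Integration and differentiation of functions of Hermitian operators and applications to the theory of perturbations. \emph{Amer. Math. Soc. Transl. Ser. 2} 47:1--30, 1965.
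\bibitem[Egami and Shin(2026)]{egami} N. Egami and S. Shin. Debiased inference for AI-generated data without gold-standard labels: identification via multiple imperfect measurements. arXiv:2608.18294, 2026.
\bibitem[Guo et al.(2026a)]{guoA} H. Guo, A. Ghassami, I. Shpitser and E. L. Ogburn. Functional estimation under proxy-based full-law identification. arXiv:2609.15899, 2026.
\bibitem[Guo et al.(2026b)]{guoB} H. Guo, A. Ghassami, I. Shpitser and E. L. Ogburn. Proximal causal inference for hidden outcomes. arXiv:2605.09849, 2026.
\bibitem[Hausman et al.(1991)]{hausman} J. Hausman, W. Newey, H. Ichimura and J. Powell. Identification and estimation of polynomial errors-in-variables models. \emph{J. Econometrics} 50:273--295, 1991.
\bibitem[Hu and Schennach(2008)]{hu} Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76:195--216, 2008.
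\bibitem[Janson and Peetre(1988)]{janson} S. Janson and J. Peetre. Paracommutators---boundedness and Schatten--von Neumann properties. \emph{Trans. Amer. Math. Soc.} 305:467--504, 1988.
\bibitem[Kruskal(1977)]{kruskal} J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18:95--138, 1977.
\bibitem[Lyons and Peres(2016)]{lyons} R. Lyons and Y. Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem[Miao et al.(2018)]{miao} W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105:987--993, 2018.
\bibitem[Zhou and Tchetgen Tchetgen(2024)]{zhou} Y. Zhou and E. Tchetgen Tchetgen. Causal inference with a hidden treatment. arXiv:2405.09080, 2024.
\end{thebibliography}

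\appendix

\section{Appendix A}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
Put $t_f(H)=\E[Rf\mid H,X]$ and $r(H)=t_{u_if}(H)-H_it_f(H)$. By Assumption~\ref{as:ci},
\[
\E[R(u_if)-Z_iRf\mid H,W_2,X]=r(H).
\]
If $t_f=f$ for all polynomials $f$, then $r=0$ and Equation~\ref{eq:recursion} holds. Conversely, multiply Equation~\ref{eq:recursion} by $R_2p$ for a polynomial $p$. The product is integrable given $X$, by conditional independence and the moment bounds. We obtain $\E[r(H)p(H)\mid X]=0$ for all $p$, so $r=0$ because $\mathcal H$ is bounded. Since $t_1=1$, induction on the degree gives $t_f=f$. The argument is symmetric in $W_1$ and $W_2$.

Now take two full-data laws that satisfy the hypotheses and have the same observed law. The weights $R_1$ of the first solve Equation~\ref{eq:recursion}, so they are unbiased for polynomials under both. Under both, therefore,
\[
\E[f(H)c(W_2,W_3)\mid X]=\E[(R_1f)\,c(W_2,W_3)\mid X]
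\]
for polynomials $f$ and bounded $c$. So the laws of $(H,W_2,W_3,X)$ agree. By symmetry the laws of $(H,W_1,X)$ agree, and Assumption~\ref{as:ci} determines the joint law.
\end{proof}

\section{Appendix B}\label{app:main}

We first make Equation~\ref{eq:if} precise. Expand each argument of $R_1$, $R_2$ and $R_1\otimes R_2$ in orthonormal bases $(f_{lj})_j$ of $\F_l$. For example,
\[
R_1[\phi_2(W_2,\cdot)]=\sum_j\langle\phi_2(W_2,\cdot),f_{1j}\rangle\,(R_1f_{1j})(W_1).
\]
Under $P^h$ the proxies are independent. So the second moment of any block of this series is at most $\|R_1\|^2$ times the expected sum of its squared coefficients. Similarly, $R_1\otimes R_2$ has norm at most $\|R_1\|\|R_2\|$ into $L^2(P_1^h\otimes P_2^h)$. Each series thus converges in $L^2(P^h)$ for almost every $h$. It therefore converges in probability, which defines a function of $O$. Conditional expectations under $P^h$ may be taken term by term. Integrating out $W_l$ replaces $R_l$ by evaluation at $h$ and $\phi_l(W_l,\cdot)$ by $G_l(h,\cdot)$; for $l=3$ it also replaces $Z$ by $m(h)$.

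\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equation~\ref{eq:divide} and the definition of $K_z$ give
\begin{equation}\label{eq:traces}
K_{m(h)}(u,h)=N_1(u,h),\qquad K_{m(h)}(h,v)=-G_1(h,v),\qquad K_z(h,h)=a(h)\cdot\{z-m(h)\}.
\end{equation}
The function $\phi_0+G_2(h,\cdot)+G_3(h,\cdot)+N_1(\cdot,h)$ is the constant $\phi_0(h)$. Using $R_11=1$ and $G_l(h,h)=0$, we get
\begin{align*}
\E_h[\varphi\mid W_1]&=R_1[\phi_0+G_2(h,\cdot)+G_3(h,\cdot)]+\phi_1(W_1,h)+R_1[N_1(\cdot,h)]=\phi_0(h)+\phi_1(W_1,h),\\
\E_h[\varphi\mid W_2]&=\phi_0(h)+\phi_2(W_2,h)+R_2[G_1(h,\cdot)]-R_2[G_1(h,\cdot)]=\phi_0(h)+\phi_2(W_2,h),\\
\E_h[\varphi\mid W_3]&=\phi_0(h)+\phi_3(W_3,h)+a(h)\cdot\{Z-m(h)\}.
\end{align*}
So $\varphi$ satisfies Equation~\ref{eq:match} with $\phi$ replaced by $\phi+a(H)\cdot\{Z-m(H)\}$. The added term equals $\E[\varphi-\phi\mid W_3,H,X]$, so it is square-integrable if $\varphi$ is. In case (i) it vanishes. In case (ii) it has mean zero and is orthogonal to all scores. In both cases the modified $\phi$ is a full-data influence function, which proves the theorem.
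\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Let $\F_l$ consist of all functions on $\mathcal H$. Put $\nu_l=\sum_hP_l^h$, let $b_l$ be the vector with entries $b_{lh}=dP_l^h/d\nu_l\in[0,1]$, and let $M_l=\int b_lb_l^\top d\nu_l$. Then $\E_hb_l=M_le_h$, where $e_h$ is the unit vector indexed by $h$. Also $M_l\mathbf 1=\mathbf 1$ and $\mathbf 1^\top b_l=1$. For $l=1,2$ the matrix $M_l$ is invertible, and $R_lf=f^\top M_l^{-1}b_l(W_l)$ satisfies Assumption~\ref{as:weights}. These are the weights in Appendix B of \citet{guoA}.

Take $Z=b_3(W_3)$. For $u\ne v$ we have $(e_v-e_u)\cdot\{m(v)-m(u)\}=\int(b_{3v}-b_{3u})^2d\nu_3>0$, so $m$ is injective. Any other square-integrable $Z$ with injective $m$ would also do. Set $D_k(u,u)=0$ and
\[
D_k(u,v)=N_k(u,v)\,\frac{m(v)-m(u)}{|m(v)-m(u)|^2}\qquad(u\ne v).
\]
Then Assumption~\ref{as:target} holds with $a=0$.
\end{proof}

\section{Appendix C}\label{app:smooth}

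\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Write $\nabla_1,\nabla_2$ for gradients in the first and second arguments. Since $G_l(h,h)=0$, we have $\nabla_1G_l=-\nabla_2G_l$ on the diagonal. Hence
\begin{equation}\label{eq:gamma}
\Gamma(h)=\nabla\phi_0(h)-\sum_l\nabla_1G_l(h,h)=\nabla_2(N_1+N_2)(h,h).
\end{equation}

(a) The smooth matrix function
\begin{equation}\label{eq:Lambda}
\Lambda(u,v)=\int_0^1\kappa'\big(m(u)+t\{m(v)-m(u)\}\big)\,dt
\end{equation}
satisfies $\Lambda(u,v)\{m(v)-m(u)\}=v-u$. Set
\[
D_k(u,v)=\Lambda(u,v)^\top\int_0^1\nabla_2N_k(u,u+t(v-u))\,dt .
\]
Equation~\ref{eq:divide} holds because $N_k(u,u)=0$. The functions $D_k$ and their products with $m$ are $C^r$, so they lie in $\F_1\otimes\F_2$. Equation~\ref{eq:gamma} gives the formula for $a$.

(b) Let $\nu=\nu_1\otimes\nu_2\otimes\nu_3$. The law of $W$ is at least $P(H\in Q)\,\nu$, so $\varphi\in L^2(\nu)$. Hence
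\begin{equation}\label{eq:F}
F(h_1,h_2,h_3)=\int\varphi(w)\prod_lp_l(w_l\mid h_l)\,d\nu(w)
\end{equation}
equals $(T_1\otimes T_2\otimes T_3)\varphi$ and lies in $\Sob^{\gamma_1}\otimes\Sob^{\gamma_2}\otimes\Sob^{\gamma_3}$. In particular $F$ is $C^1$. Let $F_l(h',h)$ denote $F$ with $h'$ in position $l$ and $h$ in the other two positions. The laws $P_l^h$, $h\in Q$, are equivalent, so we may integrate Equation~\ref{eq:match} at $H=h$ against $P_l^{h'}$. This gives $F_l(h',h)=\phi_0(h)+G_l(h',h)$ for almost every $h$, and then on all of $Q^2$ by continuity. Differentiating $\phi_0(h)=F(h,h,h)$ gives $\nabla\phi_0(h)=\sum_l\nabla_1G_l(h,h)$. By Equation~\ref{eq:gamma}, $\Gamma=0$.
\end{proof}

\section{Appendix D}\label{app:suff}

\begin{proof}[Proof of Lemma~\ref{lem:divide}]
Write $g(h)=\sum_{t\in\mathbb Z^d}g_te^{it\cdot h}$ with $\sum_t|g_t|^2\jp t^{2s^*}<\infty$. Put $z_{t,k}=e^{i(t-k)\cdot u+ik\cdot v}$. For the $j$th unit vector $e_j$,
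\[
z_{t,k+e_j}-z_{t,k}=(e^{i(v_j-u_j)}-1)\,z_{t,k}.
\]
We telescope this identity along a random lattice path from $0$ to $t\neq0$.

Draw $y$ uniformly from the ball with center $t/2$ and radius $|t|/4$. Follow the segments $[0,y]$ and $[y,t]$, and record the cells $k+[-\frac12,\frac12)^d$ that they visit. Almost surely this gives a nearest-neighbor path from $0$ to $t$, and each segment uses each edge at most once. Let $J_t(k,j)$ be the expected net number of steps from $k$ to $k+e_j$. Telescoping and averaging give
\begin{equation}\label{eq:flow}
e^{it\cdot v}-e^{it\cdot u}=\sum_{j=1}^d(e^{i(v_j-u_j)}-1)\sum_kJ_t(k,j)\,z_{t,k}.
\end{equation}

The direction $y/|y|$ has a density on the sphere bounded by a constant depending only on $d$. Seen from the origin, cell $k$ subtends a solid angle $O(\jp k^{1-d})$. The same holds for the second segment as seen from $t$. Therefore
\[
|J_t(k,j)|\le C\{\jp k^{1-d}+\jp{t-k}^{1-d}\},
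\]
and $J_t(k,j)=0$ unless $|k|\le C|t|$. Since $2-2d+2\beta_l>-d$ for $l=1,2$,
\[
\sum_kJ_t(k,j)^2\jp{t-k}^{2\beta_1}\jp k^{2\beta_2}
\le C\sum_{l=1}^2|t|^{2\beta_{3-l}}\sum_{|k|\le C|t|}\jp k^{2-2d+2\beta_l}\le C|t|^{2s^*}.
\]
Distinct pairs $(t,k)$ give distinct frequencies $(t-k,k)$. So $\zeta_j=\sum_{t\ne0}\sum_kg_tJ_t(k,j)z_{t,k}$ lies in $\Sob^{\beta_1}\otimes\Sob^{\beta_2}$, and its series converges absolutely. Let the $j$th component of $D$ be the real part of
\[
\zeta_j(u,v)\,\frac{e^{i(v_j-u_j)}-1}{v_j-u_j}.
\]
The fraction extends to a smooth function, so $D$ lies in the required space. Multiplying Equation~\ref{eq:flow} by $g_t$ and summing over $t$ proves the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Take $D$ from Lemma~\ref{lem:divide}. Since $s^*-1>\max(\beta_1,\beta_2)$, the function $g$ and its first derivatives lie in $\F_1\cap\F_2$. Since $D$ is continuous, $D(h,h)=\nabla g(h)$.

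If $Z_*$ is a function of $W_3$, take $Z=Z_*$, $\phi=g(H)$, $D_1=D$ and $D_2=0$. Case (ii) of Theorem~\ref{thm:main} applies.

Otherwise we may assume by symmetry that $Z_*$ is a function of $W_1$. Use the full-data influence function $\phi=g(H)+\nabla g(H)\cdot(Z_*-H)$. It satisfies Assumption~\ref{as:target}(i), with $N_1=g(v)-g(u)$ and $N_2=-\nabla g(v)\cdot(v-u)$. With $\Lambda$ from Equation~\ref{eq:Lambda}, take $D_1=\Lambda^\top D$ and $D_2=-\Lambda^\top\nabla g(v)$. Then Assumption~\ref{as:target}(ii) holds with $a=0$, and case (i) applies. In both cases all norms are bounded in $h$, so $\E\varphi^2<\infty$.
\end{proof}

\section{Appendix E}\label{app:nec}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $\varphi$ be an observed-data influence function, and put $s=\gamma_1+\gamma_2+1-d/2$. Define $F$ by Equation~\ref{eq:F} and $F_l$ as in Appendix~\ref{app:smooth}. As there, $F\in\Sob^{\gamma_1}\otimes\Sob^{\gamma_2}\otimes\Sob^{\gamma_3}$, so $F$ is continuous. Let $Y_l(h)\in L^2(\nu_l)$ be the function $w\mapsto\E_h[\varphi\mid W_l=w]$. The density $p_l(\cdot\mid h)$ is the image under $T_l^*$ of the evaluation functional at $h$, so it is continuous from $Q$ into $L^2(\nu_l)$. Hence $Y_l$ is continuous too.

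\emph{Step 1: constraints on $F$.} Tilting the law of $H$ by bounded scores gives $\E_h\varphi=g(h)$, that is, $F(h,h,h)=g(h)$ on $Q$.

Next replace $p_l(w\mid h)$ by $p_l(w\mid h)+\epsilon b(h)c(w)$. Here $b$ is smooth and supported in the interior of $Q$, and $c$ is bounded with $\int c\,d\nu_l=0$. If $Z_*$ is a function of $W_l$, we also require $\int cZ_*\,d\nu_l=0$. Since $p_l\ge1$, this is a submodel with bounded score, and $\psi$ is constant along it. Thus $\E[b(H)\langle Y_l(H),c\rangle]=0$. By continuity, $\langle Y_l(h),c\rangle=0$ for all $h\in Q$.

Such $c$ are dense in the orthogonal complement of the constants, or of the span of $1$ and $Z_*$. So $Y_l(h)$ is constant, or affine in $Z_*$. Integrating it against $P_l^{h'}$ gives
\begin{equation}\label{eq:affine}
F_l(h',h)=g(h)+a_l(h)\cdot(h'-h),\qquad l=1,2,3.
\end{equation}
The slopes $a_l$ are continuous because $F$ is.

\emph{Step 2: Fourier coefficients.} Let $c(k_1,k_2,k_3)$ be the Fourier coefficients of $\chi(h_1)\chi(h_2)\chi(h_3)F$ on the torus. They are absolutely summable, and
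\[
\sum_tE_t<\infty,\qquad E_t=\sum_{k_1+k_2+k_3=t}|c(k_1,k_2,k_3)|^2\prod_l\jp{k_l}^{2\gamma_l}.
\]
Below, $\sum^{(t)}$ denotes the sum over $k_1+k_2+k_3=t$. The $t$th Fourier coefficient of $\chi^3g$ is $g_t=\sum^{(t)}c$.

By Equation~\ref{eq:affine}, $\chi(h')\chi(h)^2F_l(h',h)$ is a finite sum of products of a smooth periodic function of $h'$ and a bounded function of $h$. Its coefficient at $(k,t-k)$ is $\sum^{(t)}c\,\mathbb I\{k_l=k\}$. This quantity is therefore $O(\jp k^{-N})$ for every $N$, uniformly in $t$.

For $t\ne0$ put $x_l=k_l\cdot t/|t|^2$, so that $x_1+x_2+x_3=1$ and $|x_l|\le|k_l|/|t|$. Let $\tau(x)=\min\{1,\max(0,3x-1)\}$. Then $\tau(x_l)$ depends only on $k_l$ and $t$, and vanishes when $|k_l|\le|t|/3$. So $\sum^{(t)}c\,\tau(x_l)=O(|t|^{-N})$ for every $N$, and
\begin{equation}\label{eq:residual}
g_t=\sum\nolimits^{(t)}c\,r+O(|t|^{-N}),\qquad r=1-\tau(x_1)-\tau(x_2)-\tau(x_3).
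\end{equation}

\emph{Step 3: size of $r$.} Let $\{i,j,l\}=\{1,2,3\}$. Since $\tau(x)+\tau(1-x)=1$, we have $r=\tau(x_j+x_l)-\tau(x_j)-\tau(x_l)$. As $\tau$ is $3$-Lipschitz and $\tau(0)=0$, this gives $|r|\le\min(2,6|k_l|/|t|)$. Moreover $r=0$ if two of $|k_1|,|k_2|,|k_3|$ are at most $|t|/6$, because the remaining $x$ is then at least $2/3$.

Consider the triples with $r\neq0$ in which $|k_l|$ is smallest. They have $|k_i|,|k_j|>|t|/6$. Put $\theta=\max(0,1-\gamma_3+\gamma_l)\in[0,1]$, so that $|r|\le6(\jp{k_l}/|t|)^\theta$. The hypotheses on $\gamma_3$ give $\gamma_l-\theta=\min(\gamma_l,\gamma_3-1)>d/2$. Also $\theta+\gamma_i+\gamma_j\ge1+\gamma_1+\gamma_2$. The contribution of these triples to $\sum^{(t)}r^2\jp{k_1}^{-2\gamma_1}\jp{k_2}^{-2\gamma_2}\jp{k_3}^{-2\gamma_3}$ is thus at most
\[
C|t|^{-2\theta-2\gamma_j}\sum_{k_l}\jp{k_l}^{2\theta-2\gamma_l}\sum_{|k_i|>|t|/6}\jp{k_i}^{-2\gamma_i}
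\le C|t|^{d-2(\theta+\gamma_i+\gamma_j)}\le C|t|^{-2s}.
\]
Sum over $l$ and apply the Cauchy--Schwarz inequality in Equation~\ref{eq:residual}. This gives $|t|^{2s}|g_t|^2\le CE_t+O(|t|^{2s-2N})$, which is summable for large $N$. Hence $\chi^3g\in\Sob^s$. Choosing $\chi$ equal to one on the support of a given cutoff completes the proof.
\end{proof}

Under Assumption~\ref{as:upper}, the laws in Step 1 still have weights for small $\epsilon$, namely
\[
f\mapsto R_lf-\frac{\epsilon\langle c,R_lf\rangle}{1+\epsilon\langle c,R_lb\rangle}\,R_lb .
\]
So the conclusion is unchanged if the existence of weights is made part of the model.

\begin{proof}[Proof of Proposition~\ref{prop:median}]
As in Step 1, $F(h,h,h)=g(h)$ and $Y_1(h)=Y_2(h)=g(h)$. For $l=3$, take $b$ supported in a short interval, and take $c$ with $\int c\,d\nu_3=0$ supported on one side of that interval. These perturbations preserve the median. It follows that, for $h\in(0,1)$, $Y_3(h)$ equals a constant $y_-(h)$ on $(-\infty,h)$ and a constant $y_+(h)$ on $(h,\infty)$. Both are continuous in $h$.

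Since $\gamma_1,\gamma_2>3/2$, the map $Y_3$ is Lipschitz into $L^2(\nu_3)$. For $h<h'$, therefore,
\[
\nu_3((h,h'))\,|y_-(h')-y_+(h)|^2\le\|Y_3(h')-Y_3(h)\|^2\le C(h'-h)^2 .
\]
Divide by $h'-h$ and let $h'\downarrow h$. Since $\nu_3$ has a positive density, $y_-=y_+$ almost everywhere, and hence everywhere. Thus $F_l(h',h)=g(h)$ for all three $l$. All partial derivatives of the $C^1$ function $F$ then vanish on the diagonal, so $g'=0$ on $Q$.
\end{proof}

\section{Appendix F}\label{app:bias}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $I$ denote evaluation at $h$. Integrating term by term as in Appendix~\ref{app:main},
\begin{align*}
\E_h\hat\varphi={}&(I+\mathcal E_1)\big[\hat\phi_0+\hat G_2(h,\cdot)+\hat G_3(h,\cdot)+\Delta_2+\Delta_3\big]+(I+\mathcal E_2)\big[\hat G_1(h,\cdot)+\Delta_1\big]\\
&+\{(I+\mathcal E_1)\otimes(I+\mathcal E_2)\}\hat K_{m(h)} .
\end{align*}
The two terms containing $I$ in the first line add up to $\E_h\hat\phi$. We have $\hat K_{m(h)}=\hat K_{\hat m(h)}+\hat D\cdot\delta$. By the working version of Equation~\ref{eq:traces}, the second line therefore equals
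\[
\hat a(h)\cdot\delta+\mathcal E_1\big[\hat N_1(\cdot,h)+\hat D(\cdot,h)\cdot\delta\big]+\mathcal E_2\big[-\hat G_1(h,\cdot)+\hat D(h,\cdot)\cdot\delta\big]+(\mathcal E_1\otimes\mathcal E_2)\hat K_{m(h)} .
\]
The terms $\pm\mathcal E_2\hat G_1(h,\cdot)$ cancel. The function $\hat\phi_0+\hat G_2(h,\cdot)+\hat G_3(h,\cdot)+\hat N_1(\cdot,h)$ is constant, and $\mathcal E_11=0$. What remains is Equation~\ref{eq:bias}. Bounding each term by the product of the norms gives the inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
Part (a) is immediate. For part (b), write
\[
\mathbb P_n\hat\varphi-\psi=(\mathbb P_n-\E)\varphi+(\mathbb P_n-\E)(\hat\varphi-\varphi)+\E[\hat\varphi-\hat\phi]+(\E\hat\phi-\psi).
\]
The second term is $o_p(n^{-1/2})$ by Chebyshev's inequality given the training sample. The third is $o_p(n^{-1/2})$ by Theorem~\ref{thm:bias} and the Cauchy--Schwarz inequality, and the fourth by hypothesis. The central limit theorem applies to the first.
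\end{proof}

\section{Appendix G}\label{app:est}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
Norms of weights are Hilbert--Schmidt norms. Moments of $\hat\varphi$ are conditional on the training sample.

\emph{Step 1: the fitted weights.} Put $Z_0=1$, and let $C_i:\K_l\to\K_{3-l}$ be the operator $\E[Z_i\,k_{3-l}(U_{3-l},\cdot)\otimes k_l(U_l,\cdot)]$. Let $M_i$ be multiplication by $u_i$ on $\F_l$. Then $L_lR$ lists the values of $C_0RM_i-C_iR$ on the basis of $\F_l$. Each empirical $\hat C_i$ is a mean of independent Hilbert--Schmidt operators with finite second moment. So $L_l$ is bounded, and $\|\hat L_l-L_l\|=O_p(n^{-1/2})$ in operator norm.

The set $\{R:R1=1,\ L_lR=0\}$ is closed and affine, and it contains $R_l$. Let $R_l^\circ$ be its element of least norm. Since $\K_{3-l}$ is dense in $L^2$, the operator $R_l^\circ$ satisfies Equation~\ref{eq:recursion}, with the proxies exchanged if $l=2$. By Lemma~\ref{lem:id} and the density of polynomials in $\F_l$, it satisfies Assumption~\ref{as:weights}. The definition of $\hat R_l$ gives
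\[
\|\hat L_l\hat R_l\|^2+\lambda_l\|\hat R_l\|^2\le\|\hat L_lR_l^\circ\|^2+\lambda_l\|R_l^\circ\|^2=O_p(n^{-1})+\lambda_l\|R_l^\circ\|^2 .
\]
For $l=1$ this yields $\|\hat R_1\|=O_p(1)$ and $\|L_1\hat R_1\|=O_p(n^{-1/2})$. For $l=2$ it yields $\|\hat R_2\|\le\|R_2^\circ\|+o_p(1)$ and $\|L_2\hat R_2\|=o_p(1)$.

Every subsequence has a further subsequence along which the last two relations hold almost surely with $o(1)$. Along it, any weak limit point of $\hat R_2$ lies in the affine set and has norm at most $\|R_2^\circ\|$, so it equals $R_2^\circ$. Weak convergence and the norm bound imply strong convergence. Hence $V=\hat R_2-R_2^\circ$ satisfies $\|V\|=o_p(1)$.

\emph{Step 2: the bias.} Let $\tilde\varphi$ be $\hat\varphi$ with $R_2^\circ$ in place of $\hat R_2$. For this function, $\mathcal E_2$, $\delta$ and all $\Delta_l$ in Equation~\ref{eq:bias} vanish, so $\E\tilde\varphi=\psi$. Write the $i$th component of $D$ as $\sum_jf_{1j}\otimes d_{ij}$, where $\sum_{i,j}\|d_{ij}\|_{\F_2}^2=\|D\|^2$. Then
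\[
\hat\varphi-\tilde\varphi=-\sum_{i,j}\{\hat R_1(u_if_{1j})-Z_i\hat R_1f_{1j}\}(U_1)\;\alpha(X)(Vd_{ij})(U_2).
\]
The kernels are bounded, and so is $\alpha=\alpha\cdot1\in\K_2$. The partial sums are therefore dominated by a multiple of $1+|Z|$. Taking expectations and using the reproducing property,
\[
|\E\hat\varphi-\psi|=\Big|\sum_{i,j}\big\langle(L_1\hat R_1)_{ij},\,\alpha Vd_{ij}\big\rangle_{\K_2}\Big|\le C\|L_1\hat R_1\|\,\|V\|\,\|D\|=o_p(n^{-1/2}).
\]

\emph{Step 3: the limit law.} Bounded kernels also give $|\hat\varphi|\le B_n(1+|Z|)$, where $B_n=O_p(1)$ depends only on the training sample. Uniformly in $(h,x)$ outside a null set, $\|\mathcal E_1\|=O_p(1)$ and $\|\mathcal E_2\|\le C\|V\|$. By Equation~\ref{eq:bias}, $\E[\hat\varphi\mid H,X]=\alpha(X)g(H)+o_p(1)$ uniformly. Hence $\sigma_n^2=\Var\hat\varphi$ satisfies
\[
\Var\{\alpha(X)g(H)\}-o_p(1)\le\sigma_n^2=O_p(1).
\]
On training events of probability arbitrarily close to one, $\sigma_n$ is thus bounded away from zero and $\hat\varphi$ has a fixed square-integrable envelope. On these events Lindeberg's condition holds for the second sample. The weak law for uniformly integrable arrays gives $\hat\sigma^2-\sigma_n^2=o_p(1)$. So $\sqrt n(\hat\psi-\E\hat\varphi)/\hat\sigma\overset{d}{\to}\mathcal N(0,1)$, and Step 2 completes the proof.
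\end{proof}

\end{document}
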